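# The robust information bottleneck measures the distance to the decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust information bottleneck trades the information that a feature carries about a label against the Fisher information that it carries about the input. We ask what its optimal features encode when the label is a deterministic function of the input and the penalty $\beta$ is small. The classical bottleneck retains only the label in this setting. We prove that the robust bottleneck also retains the distance to the decision boundary. For a smooth boundary in any dimension, at all distances $\sqrt\beta\ll\delta\ll1$, every optimal feature reveals $\delta$ up to multiplicative noise with density $\frac4{\pi^2}K_0(u)^2$, and its Fisher information is asymptotic, on average, to $1/(2\delta^2)$. Neither law depends on the data distribution. The same holds for every feature within $o(\beta/\delta)$ of the optimum, and this tolerance is sharp. By contrast, when relevance is measured by squared error, an explicit one-bit feature is optimal up to $O(\beta)$.

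## 1 Introduction

Accurate classifiers can be very sensitive to small changes in their inputs [1], and one response is to build them from features that are insensitive by design. Pensia, Jog, and Loh [2] proposed a variational principle for this purpose. In the information bottleneck of Tishby et al. [3], they penalize the Fisher information $\Phi(T|X)$ of the feature $T$, regarding the input $X$ as the parameter. Relevance to the label $Y$ is measured either by mutual information or by minimum mean squared error (MMSE). For jointly Gaussian data, they show that both choices lead to noisy linear projections. For classification, they optimize over parametric families.

The same penalty appears in other fields. Hébert and Woodford [4] derive it as a cost of attention and analyze binary choice and linear-quadratic-Gaussian problems. Farokhi and Sandberg [5] use it to measure privacy and relate optimal noise to the Schrödinger equation. Related regularizers are used in adversarial training [6]. To our knowledge, no earlier work describes the unrestricted optimal features of the mutual information formulation for classification. The difficulty is that their alphabet is not known in advance.

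We study deterministic labels. Here the classical bottleneck Lagrangian is minimized by $T=Y$, as Kolchinsky et al. [7] observed (see also [8]). The feature *collapses* onto the label, in the sense that $I(X;T|Y)=0$. A similar loss of within-class variation is seen in trained networks [9]. The Fisher penalty forbids the jump of $Y$ at the decision boundary, but a layer of width $\sqrt\beta$ suffices to smooth it, and any variation of $T$ outside this layer is penalized. This suggests a question: *do optimal robust features collapse onto the label as $\beta\to0$?*

We show that they do not, and we find a universal law for the posterior that they induce. At distance $\delta$ from the boundary, the posterior error probability is asymptotically $4\beta U^2/\delta^2$, where $U$ has a fixed Bessel distribution. Consequently $I(X;T|Y)$ stays bounded away from zero, and the number of feature values grows faster than $\log(1/\beta)$. For the MMSE formulation, one bit suffices to the same precision. The two formulations, which look alike for Gaussian data, thus differ qualitatively for classification.

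Several of our tools are borrowed. Reduction to a profile along normal lines is standard in the theory of phase transitions [10]. The sum rule in Section 3 is a form of the classical first integrals of the Neumann system [11]. Rescaling Weyl functions and applying de Branges' theorem follows Kasahara [12], Eckhardt et al. [13], and Eichinger et al. [14]. The main new step is to deduce from the sum rule that the logarithms of the posterior error probabilities become equidistributed.

Section 2 states the results. Section 3 analyzes a one-dimensional problem, and Section 4 transfers the analysis to general boundaries. Section 5 lists open questions. The longer proofs are in the appendices.

**Notation:** Logarithms are natural, and $0\cdot\infty=0$. We write $I_0,K_0$ for the modified Bessel functions. Constants may depend on the law of $(X,Y)$, but not on $\beta$, $\delta$, or the feature. We use the Mellin transform [15, 6.576]
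$$\int_0^\infty u^{q-1}K_0(u)^2\,du=\frac{2^{q-3}\,\Gamma(q/2)^4}{\Gamma(q)},\qquad \operatorname{Re}q>0. \tag{1}$$
Throughout, $U$ has density $\frac4{\pi^2}K_0(u)^2$ on $(0,\infty)$. By (1), $\mathbb EU^2=1/8$.

## 2 Problem formulation

Let $X\in\mathbb R^d$ have density $p_X$, and let $Y=\mathbf 1\{X\in\Omega\}$. A feature is a kernel with densities $p(\tau|x)=\psi_\tau(x)^2$, $\psi_\tau\ge0$, with respect to a $\sigma$-finite measure $m$. We require $x\mapsto\psi_\cdot(x)$ to lie in $H^1_{\rm loc}(\mathbb R^d;L^2(m))$, and set
$$\Phi(T|X=x)=4\int\|\nabla\psi_\tau(x)\|^2\,m(d\tau),\qquad \Phi(T|X)=\int\Phi(T|X=x)\,p_X(x)\,dx .$$
Up to the constant $H(Y)$, the objective $-I(T;Y)+\beta\Phi(T|X)$ of [2] and its value are
$$L_\beta(T)=H(Y|T)+\beta\,\Phi(T|X),\qquad V(\beta)=\inf_TL_\beta(T).$$

Let $s(x)$ be the signed distance to $\Sigma=\partial\Omega$, positive in $\Omega$. Let $\nu$ be surface measure on $\Sigma$ weighted by $p_X$, and put $\mathrm{Per}=\nu(\Sigma)$. We assume the following throughout.

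**Assumption 1.** The set $\Sigma$ is a $C^2$ hypersurface with inner normal $\mathbf n$, and $0<\mathrm{Per}<\infty$. For some $s_0>0$, the map $(\sigma,s)\mapsto\sigma+s\mathbf n(\sigma)$ gives coordinates on $\{|s(x)|<s_0\}$. In these coordinates, $X$ has law $j(\sigma,s)\,\nu(d\sigma)\,ds$, where $j(\sigma,0)=1$ and the first two $s$-derivatives of $\log j$ are bounded.

This holds for any compact $C^2$ boundary near which $p_X$ is positive and $C^2$. It also holds for a half-space under the standard Gaussian distribution.

### 2.1 Mutual information formulation

Define the posterior error probability and an associated length by
$$\varepsilon(T)=\min_{y\in\{0,1\}}\mathbb P(Y=y\,|\,T),\qquad D(T)=2\sqrt{\beta/\varepsilon(T)}\in(0,\infty].$$
Our main result says that $D(T)$ is a noisy measurement of $|s(X)|$.

**Theorem 1.** *Let $\beta\to0$ along a sequence, with $\delta=\delta_\beta\to0$ and $\delta/\sqrt\beta\to\infty$. Suppose the features $T=T_\beta$ satisfy*
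$$L_\beta(T)\le V(\beta)+o(\beta/\delta).$$
*Let $X_\delta$ have the law of $X$ conditioned on $\delta\le s(X)\le2\delta$.*

*(a) For every bounded continuous $F$,*
$$\mathbb E\left[F\!\left(\frac{|s(X)|}{D(T)}\right)\,\middle|\,X=X_\delta\right]\longrightarrow\mathbb EF(U)\quad\text{in probability.}$$

*(b) We have $\mathbb E\left[s(X_\delta)^2\,\Phi(T|X=X_\delta)\right]\to\frac12$.*

*The same holds on the other side of $\Sigma$.*

The tolerance cannot be relaxed to $O(\beta/\delta)$. Lemma 8 gives a feature within that tolerance which equals $Y$ whenever $|s(X)|\ge\delta$. Part (b) shows that weakening the penalty leaves the sensitivity at distance $\delta$ unchanged to leading order.

**Corollary 1.** *Suppose $L_\beta(T_\beta)\le V(\beta)+O(\beta)$, and let $\mathcal T_\beta$ be the alphabet of $T_\beta$. Then*
$$\liminf_{\beta\to0}I(X;T_\beta|Y)>0\qquad\text{and}\qquad\frac{|\mathcal T_\beta|}{\log(1/\beta)}\to\infty .$$

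### 2.2 MMSE formulation

**Theorem 2.** *We have*
$$\inf_T\{\mathrm{mmse}(Y|T)+\beta\Phi(T|X)\}=(8-4\sqrt2)\,\mathrm{Per}\,\sqrt\beta+O(\beta).$$
*The infimum is attained up to $O(\beta)$ by the feature $T\in\{0,1\}$ with*
$$\mathbb P(T\ne Y|X=x)=\operatorname{sech}^2\!\left(x_0+\frac{|s(x)|}{2\sqrt\beta}\right),\qquad\tanh x_0=\frac1{\sqrt2}.$$

This feature collapses, since $I(X;T|Y)\le H(T|Y)\to0$. Both conclusions of Corollary 1 therefore fail for MMSE.

**Remark 1.** The objective in [2] may also include a term $\gamma I(X;T)$. For fixed $\gamma\in(0,1)$, it then equals $(1-\gamma)H(Y|T)+\gamma I(X;T|Y)+\beta\Phi(T|X)$ up to a constant. The feature in Theorem 2 makes all three terms tend to zero, so optimal features collapse. Dropping the compression term therefore changes what is learned.

## 3 A one-dimensional problem

We first magnify the boundary by the factor $1/(2\sqrt\beta)$. A *profile* is a feature of $x\in\mathbb R$ with values $t\in[0,1]$, read as forecasts of $\mathbf 1\{x>0\}$. The loss $\ell_t(x)$ is
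$$a(t)=-\log t\quad\text{for }x>0,\qquad b(t)=-\log(1-t)\quad\text{for }x<0.$$
The cost density of a profile is
$$\lambda(x)=\int\left(\psi_t'(x)^2+\ell_t(x)\psi_t(x)^2\right)m(dt).$$
Let $\Lambda$ be the infimum of $\int_{\mathbb R}\lambda$ over profiles. We discard values with $\psi_t\equiv0$ and define
$$Q_t(\phi)=\int_{\mathbb R}\left(\phi'^2+(\ell_t-\lambda)\phi^2\right).$$

### 3.1 Optimality

The first lemma, proved in Appendix A.1, shows that each value of an optimal profile corresponds to a ground state.

**Lemma 1.** *There is a minimizing profile that is invariant under $(x,t)\mapsto(-x,1-t)$. It has the following properties.*

*(a) $Q_t(\phi)\ge0$ for all $t\in[0,1]$ and all bounded $\phi\in H^1_{\rm loc}$. In particular, $\int_r^\infty\lambda\le1/r$ for $r>0$.*

*(b) For $m$-almost every $t$, we have $0<t<1$, the function $\psi_t$ is a positive $H^1$ solution of $\psi''=(\ell_t-\lambda)\psi$ on $\mathbb R$, and $\int_0^\infty\psi_t^2=t\int_{\mathbb R}\psi_t^2$.*

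*(c) The solution of $S''=-\lambda S$ with $S(0)=0$ and $S'(0)=1$ is not $O(x^{1/4})$ as $x\to\infty$.*

We fix this profile from now on. By (a), the operator $\mathsf L=-d^2/dx^2-\lambda$ on $(0,\infty)$, with a Dirichlet condition at $0$, is nonnegative. Since $\lambda$ is integrable, standard Weyl theory [16, Chapter 9] applies. For $z\in\mathbb C\setminus(-\infty,0]$, there is a unique $L^2(0,\infty)$ solution of
$$\phi_z''=(z-\lambda)\phi_z,\qquad\phi_z(0)=1.$$
It decays exponentially together with its derivative, and $M(z)=-\phi_z'(0)$ is analytic. Differentiation in $x$ verifies that
$$(\phi_z\phi_a'-\phi_z'\phi_a)(x)=(z-a)\int_x^\infty\phi_z\phi_a. \tag{2}$$
Hence
$$g(z,a):=\int_0^\infty\phi_z\phi_a=\frac{M(z)-M(a)}{z-a},\qquad g(z,z)=M'(z).$$
The following estimates are proved in Appendix A.2.

**Lemma 2.** *For $z>0$, the function $\phi_z$ is positive, $\phi_z'/\phi_z$ decreases with $z$, and*
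$$\frac{\phi_z'}{\phi_z}\ge-\sqrt z,\qquad\int_r^\infty\phi_z^2\le\frac{M'(z)}{zr^2}.$$
*As $z\to\infty$, we have $M(z)=\sqrt z+O(1)$ and $M'(z)\sim1/(2\sqrt z)$.*

Let $\mathcal A$ be the set of values $a(t)$ for the $t$ in Lemma 1(b), and let $w$ be the law of $a(T)$ at $x=0$. For such $t$, the function $\psi_t/\psi_t(0)$ equals $\phi_a(x)$ for $x\ge0$ and $\phi_b(-x)$ for $x\le0$. Thus the law of $a(T)$ at $x\ge0$ is $\phi_a(x)^2w(da)$, and
$$\int\phi_a(x)^2\,w(da)=1. \tag{3}$$

Continuity of $\psi_t'$ at zero gives $M(a)+M(b)=0$, and Lemma 1(b) gives $M'(a)/M'(b)=t/(1-t)$. Set
$$h(a)=M\big(-\log(1-e^{-a})\big),\qquad\rho(a)=-ah'(a)>0.$$
The two relations become
$$M(a)=-h(a),\qquad aM'(a)=\rho(a)\qquad(a\in\mathcal A). \tag{4}$$
By Lemma 2,
$$h(a)\sim\sqrt{\log(1/a)},\qquad\rho(a)\sim\frac1{2\sqrt{\log(1/a)}}\qquad(a\to0). \tag{5}$$

The next lemma, proved in Appendix A.3, says that loss and sensitivity contribute equally at every point.

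**Lemma 3.** *Let $A(x)=\int a\,\phi_a(x)^2w(da)$. On $(0,\infty)$, we have $\lambda=2A$. This function is continuous and nonincreasing, and $\lambda(x)\le4/x^2$.*

### 3.2 A sum rule

**Lemma 4.** *For every $z>0$,*
$$\int(z-a)\,g(z,a)^2\,w(da)=1,\qquad\int\left(2M'(z)g(z,a)-g(z,a)^2\right)w(da)=0.$$

*Proof.* Put $g_x(a)=\int_x^\infty\phi_z\phi_a$ and $B(x)=\int(z-a)g_x(a)^2w(da)$. By (3) and Minkowski's inequality, the $L^2(w)$ norms of $g_x$ and $\sqrt a\,g_x$ are at most $\int_x^\infty\phi_z$ and $\int_x^\infty\phi_z\sqrt A$. These bounds show that $B(\infty)=0$ and justify differentiating under the integral. By (2), (3), and the derivative of (3),
$$B'=-2\phi_z\int\phi_a\left(\phi_z\phi_a'-\phi_z'\phi_a\right)w(da)=2\phi_z\phi_z'.$$
So $B=\phi_z^2$, and $x=0$ gives the first identity.

The $z$-derivative of $(z-a)g^2$ is $2M'(z)g-g^2$. It is locally dominated in $L^1(w)$, because $g$ is positive and decreases with $z$. This gives the second identity. ∎

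### 3.3 The inverse-square law

Let $\bar w(da)=M'(a)w(da)$, which is the law of $a(T)$ integrated over $x>0$. Let $W_r$ be the image of $\sqrt a\,\bar w(da)$ under $a\mapsto\log(r^2a)$. For $z\in\mathcal A$, relation (4) makes the sum rule a linear equation for $W_r$ with an asymptotically known kernel. In Appendix A.4, we show that the limiting kernel is positive definite and deduce the following.

**Lemma 5.** *We have $\sup_{r,u}W_r([u,u+1])<\infty$. Every vague limit point of $W_r$ as $r\to\infty$ is a multiple of Lebesgue measure.*

When the multiple is positive, (4) holds on an asymptotically dense set. This determines the rescaled limit of $M$, and hence that of $\lambda$. Appendix A.5 carries out this argument and treats the zero multiple.

**Lemma 6.** *As $x\to\infty$, we have $x^2\lambda(x)\to\frac14$.*

The optimal cost density is therefore asymptotic to the critical weight in Hardy's inequality. The decaying solutions for that weight are $\sqrt x\,K_0(\sqrt a\,x)$, which explains the law of $U$.

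## 4 General decision boundaries

### 4.1 Stability

The inequalities $Q_t\ge0$ certify the optimality of our profile. They also constrain any feature that nearly attains them. The proof of the next lemma is in Appendix B.1.

**Lemma 7.** *Let $r\to\infty$ along a sequence. For each $r$, let $(u_\tau)$ be a measurable family of compactly supported $H^1(\mathbb R)$ functions, indexed by a space with measure $m$, with marks $t(\tau)\in(0,1)$. Suppose that*
$$\int u_\tau(ry)^2\,dm\to1\ \text{ locally uniformly in }y>0,\qquad r\int Q_{t(\tau)}(u_\tau)\,dm\to0.$$

*(a) For each $y>0$, the image of $u_\tau(ry)^2m(d\tau)$ under $\tau\mapsto ry\sqrt{a(t(\tau))}$ converges weakly to the law of $U$.*

*(b) The measures $\left(r^2\int u_\tau'(ry)^2dm\right)dy$ converge vaguely on $(0,\infty)$ to $dy/(8y^2)$.*

### 4.2 Restriction to normal lines

Put $\eta=2\sqrt\beta$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ supported in $(-s_0,s_0)$ and equal to $1$ near zero. Given a feature $T$, define
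$$t(\tau)=\mathbb P(Y=1|T=\tau),\qquad\chi_\sigma=\vartheta\sqrt{j(\sigma,\cdot)},\qquad u_{\sigma,\tau}(x)=\chi_\sigma(\eta x)\,\psi_\tau(\sigma+\eta x\,\mathbf n(\sigma)).$$
On $\{|s|<s_0\}$, split $\Phi(T|X=x)$ into its normal part $\Phi_\perp(x)$ and its tangential part $\Phi_\parallel(x)$. The following lemma is proved in Appendix B.2.

**Lemma 8.** *Every feature satisfies*
$$L_\beta(T)\ge\eta\Lambda\,\mathrm{Per}-C\beta+\eta\iint Q_{t(\tau)}(u_{\sigma,\tau})\,dm\,d\nu+\beta\,\mathbb E\left[\Phi_\parallel(X)\mathbf 1\{|s(X)|<s_0\}\right]. \tag{6}$$
*For each $\delta\in(0,s_0]$, some feature equals $Y$ on $\{|s|\ge\delta\}$ and has $L_\beta(T)\le\eta\Lambda\,\mathrm{Per}+C\beta/\delta$. In particular, $V(\beta)=\eta\Lambda\,\mathrm{Per}+O(\beta)$.*

### 4.3 Proofs of the main results

*Proof of Theorem 1.* Let $r=\delta/\eta\to\infty$. Lemma 8 gives
$$r\iint Q_{t(\tau)}(u_{\sigma,\tau})\,dm\,d\nu\to0,\qquad\delta\,\mathbb E\left[\Phi_\parallel(X)\mathbf 1\{|s(X)|<s_0\}\right]\to0. \tag{7}$$
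Replace the marks $0$ and $1$ by $\beta^2$ and $1-\beta^2$. This increases the first quantity by at most $O(r\beta^2/\eta)=o(1)$.

Let $E=E_\beta\subset\Sigma$ be measurable sets with $\nu(E)$ bounded below. Since $\chi_\sigma(\delta y)\to1$ uniformly in $\sigma$, Lemma 7 applies with the index measure $\nu|_E\otimes m/\nu(E)$. It shows that $r^2a$ is tight, so $r^2(a-\varepsilon)\to0$ in probability. Also, $ry\sqrt\varepsilon=|s|/D$ at $s=\delta y$. Hence, for fixed $y\in[1,2]$, the average over $\sigma\in E$ of
$$\mathbb E\left[F(|s(X)|/D(T))\mid X=\sigma+\delta y\,\mathbf n(\sigma)\right]$$
tends to $\mathbb EF(U)$. Apply this, along any subsequence, to the set where this expression exceeds $\mathbb EF(U)$ by a fixed amount, and to the set where it falls short by that amount. Both sets must have $\nu$-measure tending to zero. Integrating over $y$ proves (a).

For (b), take $E=\Sigma$. Since $\int\psi_\tau^2dm=1$,
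$$r^2\int u_{\sigma,\tau}'(ry)^2\,dm=\delta^2\left(\tfrac14\chi_\sigma^2\,\Phi_\perp+\chi_\sigma'^2\right)\Big|_{s=\delta y}.$$
Lemma 7(b) gives $\mathbb E[s(X_\delta)^2\Phi_\perp(X_\delta)]\to4\int_1^2\frac{y^2}{8y^2}dy=\frac12$. The event $\delta\le s(X)\le2\delta$ has probability of order $\delta$, so the tangential contribution tends to zero by (7). Exchanging the labels treats the other side. ∎

*Proof of Corollary 1.* Theorem 1 applies whenever $\sqrt\beta\ll\delta\ll1$. Conditionally on $\delta\le s(X)\le2\delta$, the variable $\delta/D(T)$ converges in law to $U/Z$, where $Z$ is independent of $U$ and uniform on $[1,2]$. Conditionally on $2\delta\le s(X)\le4\delta$, it converges to $U/(2Z)$.

Suppose $I_\beta=I(X;T|Y)\to0$ along a sequence, and take $\delta=\max(\sqrt{I_\beta},\beta^{1/4})$. Both conditional laws of $T$ have KL divergence $O(I_\beta/\delta)=o(1)$ from the law of $T$ given $Y=1$. By Pinsker's inequality, $U/Z$ and $U/(2Z)$ would have the same law, which is false.

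Next fix $\alpha>0$. There is an $N$ such that $\mathbb P(\delta<D(T)<e^\alpha\delta)>0$ for all small $\beta$ and all $\delta\in[N\sqrt\beta,1/N]$. Otherwise, a sequence of exceptions would contradict the positivity of the density of $U/Z$. Thus $D(T)$ takes at least $\frac1{2\alpha}\log(1/\beta)-O_\alpha(1)$ values, and $\alpha$ is arbitrary. ∎

*Proof of Theorem 2.* Use the losses $a(t)=(1-t)^2$ and $b(t)=t^2$. With its output taken as the forecast, the stated feature has cost density $\lambda(s/\eta)$, where now
$$\lambda(x)=2\operatorname{sech}^2(|x|+x_0),\qquad\int_{\mathbb R}\lambda=4-2\sqrt2.$$
Integrating against $j$ gives the upper bound.

For $k\ge0$, the function $e^{-kx}(k+\tanh(x+x_0))$ is a positive solution of $\phi''=(k^2-\lambda)\phi$ on $[0,\infty)$. It satisfies
$$-\frac{\phi'(0)}{\phi(0)}=\mu(k):=k-\frac1{2k+\sqrt2}.$$
Identity (8) of Appendix A gives $Q_t(u)\ge(\mu(t)+\mu(1-t))u(0)^2$ for compactly supported $u$. The coefficient is concave in $t$ and vanishes at $t=0$ and $t=1$, so $Q_t\ge0$. The proof of (6) uses only that $\lambda$ is even, nonnegative, integrable, and $O(x^{-2})$. It therefore gives the matching lower bound. ∎

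## 5 Discussion

Without a compression term, the robust information bottleneck records how far an input lies from the decision boundary, although the label carries no such information. The effect comes from the slowly varying function $\rho$ in (5), which reflects the logarithmic price of a confident error.

Our argument uses compactness and gives no rate of convergence. It treats a fixed distribution with two classes. Junctions of several classes, label noise, and a dimension growing with $1/\beta$ remain open. The results also concern the population objective, and we have not tested whether networks trained with a Fisher penalty exhibit the inverse-square law.

## A Proofs for Section 3

We use the ground state identity repeatedly. If $u''=(z-\lambda)u$ and $\chi\in H^1$ has compact support in $[x,\infty)$, integration by parts gives
$$\int_x^\infty\left((\chi u)'^2+(z-\lambda)\chi^2u^2\right)=\int_x^\infty\chi'^2u^2-(\chi^2uu')(x). \tag{8}$$

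### A.1 Proof of Lemma 1

*Existence.* The profile that outputs $1/2$ with probability $\operatorname{sech}^2x$, and the label otherwise, has finite cost. Let $P_x$ be the output law at $x$, and let $\mathrm{Hel}$ be the $L^2$ distance between square roots of densities. Then
$$\iint\psi_t'^2\,dm\,dx=\sup_{x_1<\dots<x_N}\sum_i\frac{\mathrm{Hel}(P_{x_i},P_{x_{i+1}})^2}{x_{i+1}-x_i}.$$
Conversely, any curve $(P_x)$ with finite right side is a profile, dominated by a mixture of the $P_x$ over rational $x$. The Fisher term thus inherits three properties from $\mathrm{Hel}^2$: it is convex, it is weakly lower semicontinuous, and it does not increase when outputs are merged.

A minimizing sequence is uniformly Hölder in $\mathrm{Hel}$. By the Arzelà–Ascoli theorem, a subsequence converges weakly at every $x$. The loss term is linear, and it is lower semicontinuous by Fatou's lemma. So a minimizer exists, and we may average it with its reflection.

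*(a)* Modify the profile to output $t$ with probability $\epsilon\phi(x)^2$, and the original value otherwise. The new cost density is at most
$$(1-\epsilon\phi^2)\lambda+\frac{\epsilon\phi'^2}{1-\epsilon\phi^2}+\epsilon\,\ell_t\phi^2.$$
Letting $\epsilon\downarrow0$ gives $Q_t(\phi)\ge0$. For the tail bound, take $t=1$ and $\phi=\min(x_+/r,1)$.

*(c)* Suppose $S=O(x^{1/4})$. Let $\chi$ equal $1$ on $[0,r]$, vanish beyond $2r$, and be linear in between. Put $\phi=\chi S\mathbf 1\{x>0\}$ and $\theta=(1-|x|)_+$, and choose $t$ with $a(t)=r^{-2}$. By (8) and integration by parts,
$$Q_t(\phi)=\int_0^\infty(\chi'^2+r^{-2}\chi^2)S^2=O(r^{-1/2}),\qquad Q_t(\theta)=O(\log r),\qquad Q_t(\phi,\theta)=-1+O(r^{-2}).$$
Here $Q_t(\cdot,\cdot)$ is the associated bilinear form. For large $r$, this contradicts the Cauchy–Schwarz inequality for the nonnegative form $Q_t$.

*(b)* Almost every $\psi_t$ is bounded. Indeed, finite cost gives $\psi_t\in H^1$ for $0<t<1$, and $\psi_t^2\,m(\{t\})\le1$ if an endpoint is an atom. Since $\int Q_t(\psi_t)\,dm=\Lambda-\Lambda=0$, almost every $\psi_t$ minimizes $Q_t$. It therefore solves the stated equation wherever $\ell_t$ is finite.

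If $t=1$ were an atom, $\psi_1$ would vanish for $x\le0$ and be a bounded nonzero multiple of $S$ for $x>0$, contradicting (c). By symmetry, $t=0$ is not an atom either. Positivity holds because a nonnegative solution with a zero vanishes identically. Finally, relabeling $t$ as $\int_0^\infty\psi_t^2/\int_{\mathbb R}\psi_t^2$ does not increase the Fisher term. It strictly reduces the loss unless the two agree almost everywhere. ∎

### A.2 Proof of Lemma 2

If $\phi_z(x_1)=0$, then $Q_1(\phi_z\mathbf 1\{x>x_1\})=-z\int_{x_1}^\infty\phi_z^2<0$. Hence $\phi_z>0$, and (2) gives the monotonicity. By (8) and density,
$$-\frac{\phi_z'(x)}{\phi_z(x)}=\inf\left\{\int_x^\infty\left(\phi'^2+(z-\lambda)\phi^2\right):\ \phi\in H^1,\ \phi(x)=1\right\}.$$
An exponential test function bounds this by $\sqrt z$. The formula also shows that $M$ is concave.

Since $\int_0^\infty(\phi'^2+z\phi^2)\ge\sqrt z\max\phi^2$, we have $M(z)\ge\sqrt z-\Lambda$ for $z\ge\Lambda^2$. The asymptotics of $M'$ follow by concavity.

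For the tail bound, use (8) with $\chi=\min(x/r,1)$, which exponential decay permits. Together with $Q_1\ge0$, it gives $z\int\chi^2\phi_z^2\le\int\chi'^2\phi_z^2\le M'(z)/r^2$. ∎

### A.3 Proof of Lemma 3

View $\Psi(x)=(\phi_a(x))_a$ as a curve in the unit sphere of $L^2(w)$. By Lemma 2,
$$\int_r^\infty\|a\Psi\|^2dx\le r^{-2}\int aM'(a)\,w(da)=r^{-2}\int_0^\infty A<\infty.$$
So $\Psi''=(a-\lambda)\Psi$ is locally integrable on $(0,\infty)$ as an $L^2(w)$-valued function. Since $\langle\Psi,\Psi'\rangle=0$,
$$(\|\Psi'\|^2)'=2\langle\Psi',a\Psi\rangle=A'.$$
Both $\|\Psi'\|^2$ and $A$ are continuous and integrable, so they coincide. Thus $\lambda=2A$.

For $a<z$, the ratio $\phi_z/\phi_a$ decreases in $x$. The laws $\phi_a(x)^2w(da)$ therefore decrease stochastically, and $A$ is nonincreasing. Finally, $\frac x2\lambda(x)\le\int_{x/2}^\infty\lambda\le2/x$. ∎

### A.4 Proof of Lemma 5

Splitting the $x$-integral at $r=z^{-1/2}$ and using Markov's inequality gives
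$$\bar w([z,\infty))\le r+\frac1z\int_r^\infty A\le\frac2{\sqrt z}.$$
This proves the uniform bound. Now let $W_{r_n}\to W$ vaguely, with $r_n\to\infty$.

*Step 1: an equation on the support of $W$.* Fix $v\in\operatorname{supp}W$, and choose $z=z_n\in\mathcal A$ with $\log(r_n^2z)\to v$. In Lemma 4, add $1/(2z)$ times the first identity to the second, and multiply by $\sqrt z/M'(z)$. By (4) and (5),
$$\sqrt z\int\left(2g(z,a)-\frac{z+a}{2\rho(z)}\,g(z,a)^2\right)w(da)=\frac{\sqrt z}{2\rho(z)}\to0. \tag{9}$$
For $a>1$, we have $g(z,a)\le(\sqrt a+h(z))/(a-z)\le C\sqrt{\log(1/z)/a}$. This range contributes $O(\sqrt z\log^{3/2}(1/z))=o(1)$.

For $a\in\mathcal A\cap(0,1]$, put $u=\log(z/a)$ and
$$\omega(u)=\frac u{2\sinh(u/2)}.$$
Let $\bar\rho$ be the average of $\rho$ between $a$ and $z$ on the logarithmic scale. By (4), $g(z,a)=\bar\rho\,\omega(u)/\sqrt{az}$ and $w(da)=a\,\bar w(da)/\rho(a)$. The rest of the left side of (9) is therefore the integral of
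$$2\frac{\bar\rho}{\rho(a)}\,\omega(u)-\frac{\bar\rho^{\,2}}{\rho(a)\rho(z)}\cosh(u/2)\,\omega(u)^2$$
against $\sqrt a\,\bar w(da)$.

By (5), both ratios tend to $1$ uniformly for bounded $u$. Moreover, $\rho(a)\asymp(1+|\log a|)^{-1/2}$ on $(0,1]$, so the integrand is bounded in absolute value by $C(1+|u|)^3e^{-|u|/2}$. Passing to the limit gives
$$(k*W)(v)=0\quad\text{for all }v\in\operatorname{supp}W,\qquad k=2\omega-\cosh(u/2)\,\omega^2=(u\omega)'. \tag{10}$$

*Step 2: rigidity.* With $\hat f(\xi)=\int e^{-i\xi u}f(u)\,du$, we have $\hat\omega(\xi)=\pi^2\operatorname{sech}^2(\pi\xi)$. Hence
$$\hat k(\xi)=-\xi\,\hat\omega'(\xi)=2\pi^3\,\xi\tanh(\pi\xi)\operatorname{sech}^2(\pi\xi)>0\qquad(\xi\ne0).$$
Let $\chi_N(u)=\chi(u/N)$, where $\chi\in C_c^\infty$ and $\chi(0)=1$. By (10), the evenness of $k$, and the uniform bound on $W$,
$$\frac1{2\pi}\int\hat k\,\big|\widehat{\chi_NW}\big|^2=\iint k(u-v)\chi_N(u)\chi_N(v)\,dW\,dW=-\frac12\iint k(u-v)\big(\chi_N(u)-\chi_N(v)\big)^2dW\,dW=O(1/N).$$
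Letting $N\to\infty$ shows that the tempered distribution $\hat W$ is supported at zero. So $W$ has a polynomial density, which is constant by the uniform bound. ∎

### A.5 Proof of Lemma 6

We use the following continuity theorem of de Branges; see [13, Proposition 2.3] or [17, Chapter 5]. A *Hamiltonian* is a real $2\times2$ matrix function $\mathcal H$ on $[0,\infty)$ that is positive semidefinite and nonzero almost everywhere, is integrable on bounded intervals, and has $\int_0^\infty\operatorname{tr}\mathcal H=\infty$. For $\operatorname{Im}\xi>0$, the system
$$\mathbf u'=\xi\begin{pmatrix}0&-1\\1&0\end{pmatrix}\mathcal H\mathbf u$$
has a solution with $\int\mathbf u^*\mathcal H\mathbf u<\infty$, unique up to scalars. Set $q_{\mathcal H}(\xi)=\mathbf u_1(0)/\mathbf u_2(0)$.

**Theorem (de Branges).** *If $q_{\mathcal H_n}\to q_{\mathcal H}$ locally uniformly in the upper half-plane, then the curves $y\mapsto\int_0^y\mathcal H_n$ converge locally uniformly to $y\mapsto\int_0^y\mathcal H$ when each is parametrized by its trace.*

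Take any sequence $r_n\to\infty$. By Lemma 5, we may pass to a subsequence with $W_{r_n}\to c\,du$.

*Step 1: if $c=0$, then $r_n^2\lambda(r_n)\to0$.* By Lemmas 2 and 3,
$$r^2\lambda(r)\le4r\int_{r/2}^\infty A\le4r\int\min(a,4r^{-2})\,\bar w(da)\le16\int e^{-|u|/2}\,W_r(du),$$
and the right side tends to zero along $r_n$.

*Step 2: if $c>0$, the rescaled Weyl functions converge.* Choose $z_n\in\mathcal A$ with $r_n^2z_n\to1$, and define
$$N_n(\zeta)=\frac{M(z_n\zeta)-M(z_n)}{z_nM'(z_n)}.$$
By (4) and (5), $N_n(\zeta)=\log\zeta+o(1)$, locally uniformly on the set where $z_n\zeta\in\mathcal A$. This set becomes dense in $(0,\infty)$ because $c>0$, and $N_n$ is increasing. So $N_n\to\log$ on $(0,\infty)$.

The identity $\phi_{z\zeta}=(\mathsf L+z)(\mathsf L+z\zeta)^{-1}\phi_z$ gives
$$|N_n(\zeta)|\le|\zeta-1|\,\sup_{x\ge0}\left|\frac{x+1}{x+\zeta}\right|.$$
By Vitali's theorem, $N_n\to\log$ locally uniformly on $\mathbb C\setminus(-\infty,0]$.

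*Step 3: if $c>0$, then $r_n^2\lambda(r_n)\to1/4$ along a subsequence.* Let $\lambda_n(y)=\lambda(y/\sqrt{z_n})/z_n$, and let $f_n$ be $\phi_{z_n}(y/\sqrt{z_n})$ normalized in $L^2(0,\infty)$. Then $f_n''=(1-\lambda_n)f_n$. By Lemma 2, $e^yf_n(y)$ is nondecreasing, so $f_n^2\le2$. The same lemma gives $\int_y^\infty f_n^2\le y^{-2}$.

By Lemma 3 and Helly's theorem, we may assume that $\lambda_n\to\lambda_\infty$ pointwise and $f_n\to f$ in $C^1_{\rm loc}(0,\infty)$. The bounds above give
$$f''=(1-\lambda_\infty)f,\qquad\int_0^\infty f^2=1,\qquad f>0.$$

Let $\tilde f_n$ solve the same equation as $f_n$, with $\tilde f_n(0)=0$ and $f_n\tilde f_n'-f_n'\tilde f_n=1$. Put $\mathcal H_n=(\tilde f_n,f_n)^\top(\tilde f_n,f_n)$. If $u''=(\zeta-\lambda_n)u$, then
$$\mathbf u=(f_nu'-f_n'u,\ u\tilde f_n'-u'\tilde f_n)^\top$$
solves the system above with $\xi=1-\zeta$, and $\mathbf u^*\mathcal H_n\mathbf u=|u|^2$. Evaluating at zero gives $q_{\mathcal H_n}(1-\zeta)=-N_n(\zeta)$.

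Make the same construction for the weight $1/(4y^2)$, using
$$f_*=\sqrt{2y}\,K_0(y),\qquad\tilde f_*=\sqrt{y/2}\,I_0(y).$$
The decaying solution $u=\sqrt{2y}\,K_0(\sqrt\zeta\,y)$ has $\mathbf u(0^+)=(-\log\zeta,1)^\top$. Thus $q_{\mathcal H_n}\to q_{\mathcal H_*}$, and de Branges' theorem applies.

To recover the variable $y$, put $F_n(y)=\int_0^yf_n^2$ and define the increasing function $G_n$ on $(0,1)$ by $G_n(F_n(y))=\int_0^yf_n\tilde f_n$. Define $F$, $F_*$, and $G_*$ likewise. Convergence of the curves gives $G_n\to G_*$ locally uniformly. The Wronskian relation gives
$$G_n''=f_n^{-4}\circ F_n^{-1}\longrightarrow f^{-4}\circ F^{-1}$$
locally uniformly. Therefore $f\circ F^{-1}=f_*\circ F_*^{-1}$, which says that $F^{-1}$ and $F_*^{-1}$ have the same derivative. Both vanish at zero. So $f=f_*$, and $\lambda_\infty=1/(4y^2)$ almost everywhere. By monotonicity, $\lambda_n$ converges to this limit locally uniformly, proving the claim.

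*Step 4: conclusion.* The only possible limit points of the continuous function $x^2\lambda(x)$ at infinity are $0$ and $1/4$. It therefore converges to one of them. Suppose the limit is zero, and choose $x_1$ with $x^2\lambda(x)\le1/16$ for $x\ge x_1$.

Let $r\ge x_1$. The number $\lambda(r)$ is the mean of $a+(\phi_a'/\phi_a)^2(r)$ under $\phi_a(r)^2w(da)$. So some $a\in\mathcal A$ has $a\le r^{-2}$ and $v(r)\le1/4$, where $v=x\phi_a'/\phi_a$. We have
$$xv'=v-v^2+x^2(a-\lambda),$$
which is positive whenever $x\ge x_1$ and $v=1/4$. Hence $v\le1/4$ on $[x_1,r]$, and $\phi_a(x)\le\phi_a(x_1)(x/x_1)^{1/4}$ there.

As $r\to\infty$, we have $a\to0$ and $\phi_a'(0)=h(a)\to\infty$. So $\phi_a/h(a)\to S$ locally uniformly. This gives $S=O(x^{1/4})$, contradicting Lemma 1(c). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 7

Write $\kappa=r\sqrt a$ and $\varphi_\kappa(y)=\phi_a(ry)/\phi_a(r)$.

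*Step 1: convergence of the ground states.* We claim that
$$\varphi_\kappa(y)\to\varphi_\kappa^*(y):=\sqrt y\,\frac{K_0(\kappa y)}{K_0(\kappa)},\qquad\varphi_0^*(y):=\sqrt y, \tag{11}$$
in $C^1_{\rm loc}(0,\infty)$, uniformly for bounded $\kappa$. It suffices to consider sequences along which $\kappa$ converges.

By Lemma 6, the equation for $\varphi_\kappa$ converges locally uniformly to $\varphi''=(\kappa^2-\frac1{4y^2})\varphi$. Positivity on both sides of $y=1$ keeps $\varphi_\kappa'(1)$ bounded. So subsequences converge to positive solutions on $(0,\infty)$ with $\varphi(1)=1$. For $\kappa=0$, the solutions with $\varphi(1)=1$ are $\sqrt y(1+c\log y)$, and positivity forces $c=0$. For $\kappa>0$, Lemma 3 shows that $\varphi_\kappa$ is convex, and hence decreasing, for $y>2/\kappa$. This selects $K_0$ and proves (11).

*Step 2: proof of (a).* The function obtained by joining $\phi_a(x)$ and $\phi_b(-x)$ has $Q_t$-value $M(a)+M(b)$, which is therefore nonnegative. Applying (8) on both half-lines gives
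$$Q_t(u)\ge\int_0^\infty\phi_a^2\,\big((u/\phi_a)'\big)^2.$$
Put $v_\tau(y)=u_\tau(ry)$ and $R_\tau=\varphi_\kappa\,(v_\tau/\varphi_\kappa)'$, where $\kappa=r\sqrt{a(t(\tau))}$. Then $\int\!\int_0^\infty R_\tau^2\,dy\,dm\to0$, and
$$v_\tau(y_2)=\frac{\varphi_\kappa(y_2)}{\varphi_\kappa(y_1)}\,v_\tau(y_1)+\int_{y_1}^{y_2}\frac{\varphi_\kappa(y_2)}{\varphi_\kappa(y)}\,R_\tau(y)\,dy. \tag{12}$$
By (11), the last term tends to zero in $L^2(m)$ on $\{\kappa\le N\}$. If $y_1\le y_2$, it does so without this restriction, because the ratios then decrease with $\kappa$.

Let $P_y$ be the image of $v_\tau(y)^2m(d\tau)$ under $\kappa$. Taking $y_1=y/2$ and $y_2=y$ in (12) gives
$$\limsup P_y(\kappa>N)\le\frac{2K_0(Ny)^2}{K_0(Ny/2)^2},$$
so the measures $P_y$ are tight. Pass to a subsequence with $P_1\to P$ on $[0,\infty)$. By (12), $P_y\to\varphi_\kappa^*(y)^2P(d\kappa)$, and hence
$$\int\varphi_\kappa^*(y)^2\,P(d\kappa)=1\qquad\text{for all }y>0.$$

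Letting $y\to\infty$ shows that $P(\{0\})=0$. Let $\mu$ be the image of $P(d\kappa)/(\kappa K_0(\kappa)^2)$ under the logarithm, and let $G(u)=e^uK_0(e^u)^2$. The last display becomes $\int G(u+u')\,\mu(du)=1$ for all real $u'$.

Since $G$ is positive and continuous, $\mu$ has uniformly bounded mass on unit intervals. Also, $G$ is a Schwartz function whose Fourier transform has no zeros, by (1) with $q=1-i\xi$. The equation therefore has only one tempered solution, namely $\mu=\frac4{\pi^2}du$. Consequently
$$P_y\to\psi_\kappa^*(y)^2\,d\kappa,\qquad\psi_\kappa^*(y)=\frac2\pi\sqrt y\,K_0(\kappa y),$$
which proves (a).

*Step 3: proof of (b).* For $\theta\in C_c^\infty(0,\infty)$, identity (8) reads
$$\int\left((\theta v_\tau)'^2+\big(\kappa^2-r^2\lambda(ry)\big)\theta^2v_\tau^2\right)dy=\int(\theta'v_\tau+\theta R_\tau)^2\,dy.$$
Integrate over $\tau$. The cross term on the left is $-\int(\theta\theta')'\left(\int v_\tau^2dm\right)dy$, which tends to zero. Lemma 6 then gives
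$$\iint\theta^2\left(v_\tau'^2+\kappa^2v_\tau^2\right)dm\,dy\to\int\frac{\theta^2}{4y^2}\,dy. \tag{13}$$

By (1), $\int\kappa^2\psi_\kappa^*(y)^2d\kappa=1/(8y^2)$. Differentiating $\int\psi_\kappa^*(y)^2d\kappa=1$ twice and using the differential equation gives $\int(\partial_y\psi_\kappa^*)^2d\kappa=1/(8y^2)$ as well.

Now restrict each of the two terms in (13) to $\kappa\le N$. Use $v_\tau'=(\varphi_\kappa'/\varphi_\kappa)v_\tau+R_\tau$, (11), and the convergence of $P_y$, and then let $N\to\infty$. Each term has lower limit at least $\int\theta^2/(8y^2)\,dy$. By (13), both converge to this value, proving (b). ∎

### B.2 Proof of Lemma 8

Let $\bar\ell(x)$ be the expected loss of the forecast $t(T)$ given $X=x$, so that $H(Y|T)=\mathbb E\bar\ell(X)$. Since $\int\psi_\tau^2dm=1$, the cross term in $\int u_{\sigma,\tau}'^2dm$ vanishes. Changing variables gives
$$\eta\iint Q_{t(\tau)}(u_{\sigma,\tau})\,dm\,d\nu=\mathbb E\left[\vartheta(s(X))^2\,(\bar\ell+\beta\Phi_\perp)(X)\right]+\iint\left(\eta^2\chi_\sigma'(s)^2-\lambda(s/\eta)\chi_\sigma(s)^2\right)ds\,d\nu.$$
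By Assumption 1, $\iint\chi_\sigma'^2\le C$ and
$$\chi_\sigma(s)^2+\chi_\sigma(-s)^2=2+O(\min(s^2,1)).$$
Since $\lambda$ is even and $\lambda(s/\eta)\le C\eta^2/s^2$, the last double integral equals $-\eta\Lambda\,\mathrm{Per}+O(\eta^2)$. As $\vartheta^2\le1$, inequality (6) follows.

For the upper bound, let $\theta(s)=\frac\pi2\min(|s|/\delta,1)$. With probability $\sin^2\theta(s(X))$, output $Y$. Otherwise, output the optimal profile at $s(X)/\eta$. With the output taken as the forecast, the cost density vanishes for $|s|>\delta$. For $|s|<\delta$, it is at most $\lambda(s/\eta)+\eta^2\theta'(s)^2$. Integrating against $j$ and using $j(\sigma,s)+j(\sigma,-s)=2+O(s^2)$ gives
$$L_\beta(T)\le\eta\Lambda\,\mathrm{Per}+C\eta^2/\delta.$$
Taking $\delta=s_0$ and combining with (6) gives the expansion of $V(\beta)$. ∎
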